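# Risk aversion and the abandonment of the better road: when a patient driver gains from being less informed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian driver chooses every day between a safe road and a random road with finitely many possible travel times. If locally informed, he observes the random road only when he uses it. If globally informed, he learns its travel time every evening. We ask which driver fares better under the true law of travel times. The prior is a Dirichlet law, possibly multiplied by a positive continuous function. The true law is fixed, has full support, and does not make the roads equivalent. For discount factors $\rho$ close to 1, we show that the locally informed driver does better if and only if the random road is the better one. He then abandons it with a probability of exact order $\big((1-\rho)|\log(1-\rho)|^{2-a_1}\big)^\kappa$, where $a_1$ is the prior weight of the shortest travel time and $\kappa>1$ is explicit. We obtain the constant under a non-arithmetic condition, and extend the estimate to several independent roads. The exponent $\kappa$ decreases with risk aversion.

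**Key words:** bandit problem, road choice, risk aversion, incomplete learning, value of information, Gittins index

**Journal of Economic Literature Classification Numbers:** D81, D83

## 1 Introduction

A Bayesian decision-maker never expects to lose from free information. This expectation, however, is an average over all the environments which he deems possible, whereas he lives in only one of them.

Chancelier, De Lara and de Palma [2] meet this distinction in their study of road choice. They compare a *locally informed* driver, who learns from his own trips, with a *globally informed* driver, who also receives reports on the days when he avoids the random road. They rank the two under the prior, and remark that no general ranking holds under the true law. We ask: **on a given road, which drivers are harmed by the reports, and how does this depend on their risk aversion?**

To see what is at stake, suppose that the random road is the better one. The globally informed driver has no reason to experiment, so he leaves it after a few bad days and comes back later. The locally informed driver is more persistent, but his departure is final. We must therefore weigh a frequent small loss against a rare loss of order $1/(1-\rho)$. Two lines of research bear on the probability of the latter.

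The first concerns optimal learning. Rothschild [16] and Brezzi and Lai [1] showed that an optimal decision-maker may settle on the wrong arm. De Lara [5] studied the pessimistic beliefs with which experimentation ends. The Gittins index of a patient agent was analyzed by Kelly [12], Chang and Lai [3] and Russo [17]. Fudenberg and He [8] give conditions under which a patient agent's payoff approaches its full-information level. To our knowledge, the rate at which the probability of a wrong final choice vanishes under a fixed true law has not been determined.

The second concerns the regret tails of frequentist algorithms, and contains the results closest to ours. Fan and Glynn [6] found the tail exponent of KL-UCB in exponential families, with a closed form for Bernoulli rewards. Panda and Agrawal [15] treated finitely supported rewards, where the exponent is an infimum of ratios of divergences. These results give the logarithm of the probability to first order. We treat the exactly optimal Bayesian strategy, find the same exponent as the root of one equation, and estimate the probability itself.

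Here is a special case. Let the prior be uniform and the utility of a travel time $x$ be $-(x-x_1)^\theta$, where $x_1$ is the shortest possible time. Let $\theta^\star$ be the risk aversion at which a driver who knew the true law would be indifferent between the roads. As $\rho\to1$, a locally informed driver with $1\le\theta<\theta^\star$ abandons the random road with a probability of exact order
$$\Big((1-\rho)\log\frac1{1-\rho}\Big)^{\theta^\star/\theta}.$$
The reports harm him if he is patient enough. They benefit every sufficiently patient driver with $\theta>\theta^\star$.

Section 2 sets out the model. Section 3 gives the probability of abandonment. Section 4 draws the consequences for information regimes and risk aversion. Section 5 contains two examples, and Section 6 concludes. The main technical proofs are in the Appendix.

## 2 Road choice problem statement

### 2.1 Basic notations

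The safe road has travel time $x_S$. The travel times $X_1,X_2,\dots$ on the random road take the values $x_1<\dots<x_n$, with $x_1<x_S<x_n$. For $p$ in the simplex, they are i.i.d. with law $p$ under $\mathbb P^p$. The true law $\overline p$ satisfies $\overline p_i>0$ for all $i$.

For a distribution $\pi$ on the simplex, $[\pi]$ denotes its mean. Under $\mathbb P^\pi$, one first draws $p$ from $\pi$ and then the travel times from $\mathbb P^p$.

Let $\beta(a)$ be the Dirichlet law with parameters $a_1,\dots,a_n>0$. Throughout, the prior is
$$\pi_0(dp)=f(p)\,\beta(a)(dp),\tag{1}$$
where $f$ is continuous and strictly positive on the closed simplex.

A *state* is a vector of counts $N=(N^1,\dots,N^n)$, of size $t=\sum_iN^i$. The posterior $\pi[N]$ is proportional to $f\,\beta(a+N)$. We write $N_t$ for the counts of $X_1,\dots,X_t$, and $\pi_t=\pi[N_t]$.

### 2.2 Preference model

The driver has a strictly decreasing utility function $V$ and a discount factor $\rho\in\,]0,1[$. We normalize $V(x_S)=0$ and $V(x_1)=1$, and introduce the *relative losses*
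$$w_i=w(x_i)=\frac{V(x_1)-V(x_i)}{V(x_1)-V(x_S)}=1-V(x_i).$$
Thus $0=w_1<\dots<w_n$ and $w_n>1$. The advantage of the random road is
$$D(p)=1-\sum_ip_iw_i .$$
As in [2], we assume $D(\overline p)\ne0$. The *relevant road* is the random one if $D(\overline p)>0$, and the safe one otherwise. We set
$$H=\frac1{1-\rho},\qquad L=\log H,\qquad A_\tau=\sum_{0\le j<\tau}\rho^j .$$

Limits as $\rho\to1$ are taken with all other data fixed. The letters $c,C$ denote positive constants independent of $\rho$ and of the state. The symbol $\asymp$ means that a ratio stays between two such constants.

### 2.3 Information regimes and optimal strategies

The Gittins index [9] of the random road is
$$\mu(\pi)=\sup_{\tau\ge1}\frac{\mathbb E^\pi[D(p)A_\tau]}{\mathbb E^\pi[A_\tau]},$$
where $\tau$ is a possibly infinite stopping time. The optimal strategies are as follows [2, Section 4].

1. The fully informed driver knows $\overline p$ and always takes the relevant road.
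2. The globally informed driver takes the safe road at period $t$ if and only if $D([\pi_t])\le0$.
3. The locally informed driver takes the random road before the date $T=\inf\{t\ge0:\mu(\pi_t)\le0\}$, and the safe road from $T$ on.

We shall use three simple estimates:
$$0\le\mu(\pi)-D([\pi])\le\rho H\,\mathbb E^\pi\big|D(p)-D([\pi])\big|,\tag{2}$$
$$\mathbb E^{\pi[N]}\,|p-N/t|\le Ct^{-1/2},\tag{3}$$
$$\mathbb P^{\overline p}\big(D([\pi_t])\,D(\overline p)\le0\big)\le Ce^{-ct}.\tag{4}$$
The left side of (2) comes from $\tau=1$. The right side holds because $D(p)-D([\pi])$ is centered and $0\le A_\tau-1\le\rho H$. Eq. (3) follows from the mean and variance of a Dirichlet law, since $f$ is bounded above and away from zero. Eq. (4) follows from (3) and Hoeffding's inequality.

## 3 The probability of abandoning the relevant road

In this section, $D(\overline p)>0$.

### 3.1 The abandonment exponent

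The function $\Phi(s)=\sum_{i\ge2}\overline p_iw_i^s$ is convex and tends to infinity with $s$. Moreover, $\Phi(0)<1$ and $\Phi(1)<1$.

**Definition 1**
*The* abandonment exponent *is the unique positive root $\kappa$ of*
$$\sum_{i}\overline p_i\left(\frac{V(x_1)-V(x_i)}{V(x_1)-V(x_S)}\right)^{\kappa}=1.\tag{5}$$
*It satisfies $\kappa>1$.*

We define two laws $q$ and $r$ by
$$q_i=\overline p_iw_i^\kappa,\qquad r_i=q_i/w_i\ \ (i\ge2),\qquad r_1=1-\Phi(\kappa-1)>0 .$$
Then $q_1=0$ and $D(r)=0$. The law $q$ will describe the experience of a driver who gives up, and $r$ his most plausible reason for not doing so. We set
$$m=\sum_{i\ge2}q_i\log w_i=\Phi'(\kappa)>0,\qquad d=-D(q)=\Phi(\kappa+1)-1>0 .$$

Let $Z(N)=\sum_{i\ge2}N^i\log w_i$ and $Z_t=Z(N_t)$. Under $\mathbb P^q$, this is a random walk with drift $m$. For $y\ge0$, let
$$\sigma_y=\inf\{t\ge1:N_t^1=0,\ Z_t>y\},\qquad\sigma=\sigma_0,\qquad\Psi(y)=\mathbb P^{\overline p}(\sigma_y<\infty).$$
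Since $m>0$, we have $\mathbb E^q\sigma<\infty$, and we put
$$\ell(s)=\frac{1-\mathbb E^q e^{-sZ_\sigma}}{\mathbb E^q\sigma}.$$

If an event $\mathcal E\subset\{\tau<\infty,\ N^1_\tau=0\}$ is determined at the stopping time $\tau$, then
$$\mathbb P^{\overline p}(\mathcal E)=\mathbb E^q[e^{-\kappa Z_\tau};\mathcal E],\qquad\mathbb P^{r}(\mathcal E)=\mathbb E^q[e^{-Z_\tau};\mathcal E].\tag{6}$$
In particular,
$$w_n^{-\kappa}e^{-\kappa y}\le\Psi(y)\le e^{-\kappa y}.\tag{7}$$

We call the losses *non-arithmetic* if $\log w_2,\dots,\log w_n$ are not all integer multiples of one number. This is the generic case when $n\ge3$. The Cramér–Lundberg estimate [7, Chapter XII] and Wald's identity then give
$$\lim_{y\to\infty}e^{\kappa y}\Psi(y)=\frac{1-\mathbb E^qe^{-\kappa Z_\sigma}}{\kappa\,\mathbb E^qZ_\sigma}=\frac{\ell(\kappa)}{\kappa m}.\tag{8}$$

Finally, for integers $k\ge0$, we set
$$g_k=\frac{f(r)}{f(q)}\,\frac{r_1^{a_1+k-1}}{\Gamma(a_1+k)}\prod_{i\ge2}w_i^{-a_i},\qquad y_k(t)=L+(a_1+k-2)\log t+\log\frac{g_k\ell(1)}{d},$$
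where $\Gamma$ is Euler's function. We write $y_\rho=y_0(L/m)$.

### 3.2 The locally informed driver

**Proposition 2**
*Assume that the prior has the form (1) and that the random road is relevant. As $\rho\to1$:*

1. *The probability of abandonment satisfies*
$$\mathbb P^{\overline p}(T<\infty)\asymp\big((1-\rho)L^{2-a_1}\big)^\kappa .$$
2. *If the losses are non-arithmetic, then*
$$\mathbb P^{\overline p}(T<\infty)\sim\frac{\ell(\kappa)}{\kappa m}\left(\frac{d\,m^{a_1-2}}{g_0\,\ell(1)}\right)^{\kappa}\big((1-\rho)L^{2-a_1}\big)^\kappa .$$
3. *Conditionally on $T<\infty$, the probability that the driver has never experienced the travel time $x_1$ tends to 1. Moreover, $T/L\to1/m$ and $[\pi_T]\to q$ in conditional probability.*

**Proof.** Proposition 12 in the Appendix gives, for every $\varepsilon>0$,
$$\Psi(y_\rho+\varepsilon)-o(e^{-\kappa y_\rho})\le\mathbb P^{\overline p}(T<\infty)\le\Psi(y_\rho-\varepsilon)+o(e^{-\kappa y_\rho}).\tag{9}$$
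By definition,
$$e^{-y_\rho}=\frac{d\,m^{a_1-2}}{g_0\,\ell(1)}\,(1-\rho)L^{2-a_1}.$$
Item 1 follows from (7). Item 2 follows from (8), on letting $\varepsilon\to0$.

By item 1 and Proposition 12(c), with conditional probability tending to 1 we have $N^1_T=0$, $N_T/T=q+o(1)$ and $Z_T\sim L$. Then $Z_T/T\to m$, so that $T/L\to1/m$. Eq. (3) gives $[\pi_T]\to q$. □

### 3.3 Several random roads

The estimate extends to the classical multi-armed bandit. Consider finitely many independent roads. Each is either safe, or random with its own finite set of travel times, its own prior of the form (1) and its own true law of full support. The optimal locally informed driver always selects a road of highest index [9].

**Proposition 3**
*Assume that road 1 is random and has strictly the highest true expected utility. Assume also that the second highest true expected utility exceeds the utility of the worst travel time on road 1. Define the quantities of Paragraph 3.1 for road 1, with this second highest value in place of $V(x_S)$. Then items 1 and 2 of Proposition 2 hold for the probability that road 1 is selected only finitely often.*

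**Proof.** Give each road its own i.i.d. sequence, whose $t$-th term is revealed at its $t$-th use. Let $\mu^j_t$ be the index of road $j$ after $t$ uses. Let road 2 be a second best road, with value normalized to 0. It suffices to prove the bounds (9).

If road 1 is used finitely often, some other road is used infinitely often. By (2) and (3), the index of that road tends almost surely to its true value, which is at most 0. The final index of road 1 is therefore at most 0. Proposition 12(a) gives the upper bound.

For the lower bound, put $b=\varepsilon m/2$. We claim that $\inf_t\mu^2_t\ge-b/L$ with probability tending to 1. This is clear if road 2 is safe.

If road 2 is random, apply Lemma 8 to it, with $v$ its true law. By (10), each state of size $t\le L^3$ with nonpositive index has probability at most $L^C/H$. There are at most $L^C$ such states. For $t>L^3$, Eqs. (2), (3) and Hoeffding's inequality bound the probability of $\mu^2_t<-b/L$ by $e^{-ct/L^2}$. The sum of these bounds tends to 0, which proves the claim.

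On the event $\inf_t\mu^1_t<-b/L\le\inf_t\mu^2_t$, road 1 is used finitely often. Independence and Proposition 12(b) give the lower bound. □

## 4 A comparison of information regimes

### 4.1 Locally versus globally informed driver

We return to two roads. Let $R_\lambda$ and $R_\gamma$ be the *regrets* of the locally and globally informed drivers. These are their losses of expected discounted utility under $\mathbb P^{\overline p}$, relative to the fully informed driver.

**Proposition 4**
*As $\rho\to1$, $R_\gamma$ tends to a finite positive limit. In contrast:*

1. *If the random road is relevant, then $R_\lambda\asymp(1-\rho)^{\kappa-1}L^{\kappa(2-a_1)}$, which tends to 0.*
2. *If the safe road is relevant, then $R_\lambda\ge cL$, which tends to infinity.*

*Hence, for $\rho$ close enough to 1, the locally informed driver does strictly better than the globally informed driver in the first case, and strictly worse in the second.*

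**Proof.** We have
$$R_\gamma=|D(\overline p)|\sum_{t\ge0}\rho^t\,\mathbb P^{\overline p}(\text{the road selected at period }t\text{ is not relevant}).$$
The series converges at $\rho=1$ by (4). It has a positive term because, by (3), a long run of $x_n$ makes $D([\pi_t])$ negative and a long run of $x_1$ makes it positive.

In the first case, $R_\lambda=D(\overline p)H\,\mathbb E^{\overline p}[\rho^T;T<\infty]$. By item 3 of Proposition 2, $\rho^T\to1$ in conditional probability. Thus $R_\lambda\sim D(\overline p)H\,\mathbb P^{\overline p}(T<\infty)$, and item 1 of that Proposition applies.

In the second case, $R_\lambda=|D(\overline p)|\,\mathbb E^{\overline p}A_T$. Apply Lemma 8 with a fixed interior point $v$ such that $D(v)\ge0$. Since $\mathrm{KL}(\cdot,v)$ is bounded, $T\ge cL$ on every path. □

For impatient drivers, the ranking is reversed.

**Proposition 5**
*Assume that $D([\pi[N]])\neq0$ for every state $N$. For $\rho>0$ small enough, $R_\gamma<R_\lambda$ if the random road is relevant, and $R_\lambda<R_\gamma$ otherwise.*

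**Proof.** Let $t_0$ be the first period at which the globally informed driver can select the random road after having selected the safe one. It is finite by (3). By (2), for small $\rho$, the numbers $\mu(\pi_t)$ and $D([\pi_t])$ have the same sign for all $t\le t_0$.

The two drivers thus act alike before $t_0$. At $t_0$, the globally informed driver has an additional probability $c>0$, independent of $\rho$, of using the random road. Hence $R_\lambda-R_\gamma=D(\overline p)\big(c\rho^{t_0}+O(\rho^{t_0+1})\big)$. □

### 4.2 Risk aversion and the abandonment exponent

It is shown in [2] that a more risk averse driver leaves the random road no later than a less risk averse one. We now show that the effect is strong enough to change the exponent.

**Proposition 6**
*Let $V^M$ be a strictly increasing concave transformation of $V^L$, and let the random road be relevant for $V^M$. Then it is relevant for $V^L$, and $\kappa^M\le\kappa^L$. The inequality is strict unless the two drivers have the same relative losses.*

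**Proof.** After normalization, the transformation fixes 0 and 1. It therefore has a supergradient $b\ge1$ at 0, and
$$w^M_i-1\ge b\,(w^L_i-1)\qquad\text{for all }i.$$
This gives $D^M\le bD^L$, whence the first assertion.

The function $h(u)=\max(1+u,0)^{\kappa^L}-1$ is convex and nondecreasing, with $h(0)=0$. Hence $h(bu)\ge bh(u)$, and
$$\Phi^M(\kappa^L)-1=\sum_i\overline p_i\,h(w_i^M-1)\ge b\sum_i\overline p_i\,h(w_i^L-1)=0 .$$
Thus $\kappa^M\le\kappa^L$. If $b>1$, the inequality is strict at $i=n$. If $b=1$, then $w^M\ge w^L$, and equality forces $w^M=w^L$. □

**Corollary 7**
*Let $V_\theta(x)=-(x-x_1)^\theta$ with $\theta\ge1$, and assume $\sum_i\overline p_ix_i<x_S$. Let $\theta^\star>1$ make the fully informed driver indifferent between the roads. For $\theta<\theta^\star$,*
$$\kappa=\frac{\theta^\star}{\theta},\qquad q_i=\overline p_i\Big(\frac{x_i-x_1}{x_S-x_1}\Big)^{\theta^\star}.$$

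**Proof.** Here $w_i=\big((x_i-x_1)/(x_S-x_1)\big)^\theta$, so (5) is the indifference equation for the parameter $\kappa\theta$. □

In this family, risk aversion determines how often and how soon patient drivers give up. The mistaken belief $q$ with which they leave is the same for all of them.

## 5 Numerical illustration

### 5.1 Two travel times

Let $n=2$ and $w=w_2$. Then $\kappa=\log(1/\overline p_2)/\log w$, in agreement with the Bernoulli exponent of [6]. For the uniform prior,
$$y_\rho=L-\log(L/\log w)-2\log w .$$
The losses are arithmetic, but (9) still gives an equivalent. As long as $y_\rho/\log w$ stays away from the integers,
$$\mathbb P^{\overline p}(T<\infty)\sim\overline p_2^{\,\lfloor y_\rho/\log w\rfloor+1}.$$

The example of [2] has travel times of 10 or 22 minutes, a safe time of 20 minutes, and CARA utility with indifference at $\theta^\star=14.7$, time being measured in hours. There, $w(\theta)=(e^{\theta/5}-1)/(e^{\theta/6}-1)$ and $\kappa=\log w(\theta^\star)/\log w(\theta)$. The exponent is about 2.9 for a risk neutral driver, 1.6 for $\theta=7$, and 1.2 for $\theta=12$.

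### 5.2 Three travel times

Let the travel time be 10, 15 or 25 minutes with probabilities $0.2$, $0.4$, $0.4$, and let $x_S=20$. For the utilities of Corollary 7, we have $\theta^\star=2$ and the losses are non-arithmetic. With a uniform prior and $1\le\theta<2$, the probability of abandonment is asymptotic to a constant times $((1-\rho)L)^{2/\theta}$.

Here $q=(0,\,0.1,\,0.9)$. A patient driver who gives up expects the worst travel time on nine days out of ten, although it occurs on four.

## 6 Conclusion

Under the true law, the two information regimes can be ranked once the driver is patient. Reports on the unused road help those who should avoid the random road, and harm those who should take it. The latter lose their motive to experiment, whereas without reports their total expected loss would vanish.

Our estimates are not uniform as $\theta\to\theta^\star$, so they do not locate the reversal of the ranking for a given $\rho$. They also rely on the finite set of travel times. For Gaussian rewards the exponent in [6] equals 1, and the ranking would require a different argument.

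## A Lemmas and proofs

We write $\mathrm{KL}(z,v)=\sum_iz_i\log(z_i/v_i)$. For a state $N$ of size $t$ we put $z=N/t$, and recall the standard bound
$$\mathbb P^v(N_t=N)\le e^{-t\,\mathrm{KL}(z,v)}.\tag{10}$$
A *stopping state* is a state with $\mu(\pi[N])\le0$. Lemma 8 does not involve $\overline p$. From Paragraph A.2 on, $D(\overline p)>0$.

### A.1 A necessary condition for stopping

The first Lemma is an option value argument of a familiar kind. See [14] for a related bound.

**Lemma 8**
*For $\rho$ close to 1, every stopping state of size $t\le L^3$ satisfies $t\ge1$ and*
$$t\,\mathrm{KL}(z,v)\ge L-C\log L\qquad\text{for every law }v\text{ with }D(v)\ge0 .$$

**Proof.** Let $\eta=L^{-4}$ and $M=\lceil L^{10}\rceil$. Consider the rule which takes $M$ further observations, and continues forever if their average utility is at least $\eta/4$. When $D(p)\le0$ or $D(p)\ge\eta/2$, Hoeffding's inequality bounds its probability of error by $e^{-cL^2}$. At a stopping state its value is nonpositive, so
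$$\tfrac14\eta H\,\pi[N](D\ge\eta/2)\le w_n\big(M+He^{-cL^2}\big).$$
Hence $\pi[N](D\ge\eta/2)\le CL^{14}/H$.

Fix a nonempty open set $O$, with closure inside the interior of the simplex, on which $D\ge1/2$. The set $(1-\eta)v+\eta O$ has prior mass at least $c\eta^C$, uniformly in $v$. On this set, $D\ge\eta/2$, and the likelihood is at least
$$(1-\eta)^t\prod_iv_i^{N^i}\ge\tfrac12\prod_iv_i^{N^i}.$$
The likelihood nowhere exceeds $\prod_iz_i^{N^i}$. Therefore
$$\pi[N](D\ge\eta/2)\ge c\eta^Ce^{-t\,\mathrm{KL}(z,v)}.$$
Comparing the two bounds gives the inequality. For $t=0$ the exponential is replaced by 1, and the bounds are incompatible. □

### A.2 A one-sided test

The number $\ell(1)$ is Lorden's number [13] for the pair $(q,r)$. Ladder variables also appear in Keener's solution of the two-state bandit [11]. The next Lemma is the optimality property of one-sided tests behind Lorden's work. We include a proof.

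**Lemma 9**
*For every stopping time $\tau\ge1$, we have $\mathbb P^r(\tau=\infty)\le\ell(1)\,\mathbb E^q\tau$, with equality for $\tau=\sigma$.*

**Proof.** The equality follows from (6). For the inequality we may assume $\mathbb E^q\tau<\infty$. By (6), it suffices to prove
$$1-\mathbb E^qe^{-Z_\tau}\le\ell(1)\,\mathbb E^q\tau,\tag{11}$$
whose left side is nonnegative. The sums below are justified by $\sum_j\mathbb E^qe^{-Z_j}=\sum_j(1-r_1)^j<\infty$.

Suppose first that $\tau\le\sigma$. Apply $\tau$ repeatedly to fresh observations, which gives dates $0=\tau_0<\tau_1<\cdots$. Let $J$ be the first $j$ with $Z_{\tau_j}>0$. Before the end of a block, the walk does not exceed its level at the start of that block. Hence $\tau_J=\sigma$, and Wald's identity gives $\mathbb E^q\sigma=\mathbb E^qJ\;\mathbb E^q\tau$. By telescoping,
$$1-\mathbb E^qe^{-Z_\sigma}=\big(1-\mathbb E^qe^{-Z_\tau}\big)\,\mathbb E^q\sum_{j<J}e^{-Z_{\tau_j}}\ge\big(1-\mathbb E^qe^{-Z_\tau}\big)\,\mathbb E^qJ .$$
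This is (11).

For a general $\tau$, cut $[0,\tau]$ at the strict ascending ladder epochs of $Z$. Given the past, each piece is a stopping time of the preceding type, started at a level $Z\ge0$. The expected decrease of $e^{-Z}$ over a piece is thus at most $\ell(1)$ times its expected length. Summing gives (11). □

### A.3 The posterior and the index near $q$

In this paragraph we fix $k\ge0$, and consider a sequence of states with
$$N^1=k,\qquad t\to\infty,\qquad N/t\to q.\tag{12}$$
We write $\pi=\pi[N]$. For a fixed real $\zeta$, we put
$$\delta=\zeta/t,\qquad G=\mathbb E^\pi(D-\delta)^+,\qquad\pi^+=(D-\delta)^+\pi/G .$$

**Lemma 10**
*Along the sequence (12):*

1. *The $\pi$-mass outside any fixed neighbourhood of $q$ is $O(e^{-ct})$.*
2. *$G\sim e^{-\zeta}g_k\,t^{a_1+k-2}e^{-Z(N)}$.*
3. *$\pi^+$ converges weakly to the point mass at $r$, and $\pi^+(D-\delta<2t^{-2})\to0$.*

**Proof.** For any fixed $a'$, Stirling's formula bounds the density of $\beta(a'+N)$ with respect to $\beta(a')$ by $Ct^Ce^{-t\,\mathrm{KL}(z,p)}$. By Pinsker's inequality, this density is uniformly $O(e^{-ct})$ outside a neighbourhood of $q$. Item 1 follows.

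Put $b=a+N$ and $B=\sum_{i\ge2}b_i$. Then $b_1$ is fixed and $B\sim t$. We use a rescaling in the spirit of the identities of [4] for Dirichlet means:
$$u_i=\frac{w_ip_i}{1-\delta}\quad(i\ge2),\qquad u_1=1-\sum_{i\ge2}u_i=\frac{D(p)-\delta}{1-\delta}.$$
Let $p(u)$ be the inverse map, and let $F(u)=p_1(u)^{b_1-1}\mathbf 1_{\{p_1(u)>0\}}$. Let $U$ have law $\beta(2,b_2,\dots,b_n)$. For every bounded measurable $h$, the change of variables gives
$$\int h\,(D-\delta)^+\,d\beta(b)=\frac{\Gamma(B+b_1)\,(1-\delta)^{B+1}}{\Gamma(b_1)\,\Gamma(B+2)}\prod_{i\ge2}w_i^{-b_i}\;\mathbb E\big[h(p(U))F(U)\big].\tag{13}$$
The fraction is equivalent to $e^{-\zeta}t^{b_1-2}/\Gamma(b_1)$. Moreover, $U\to q$ and $p(U)\to r$ in probability.

The function $F$ is bounded near $q$, but may be unbounded elsewhere if $b_1<1$. However, (13) with $h=1$ and parameters $(b_1,a_2,\dots,a_n)$ shows that its integral under $\beta(2,a_2,\dots,a_n)$ stays bounded as $\delta\to0$. By the density bound above, values of $U$ outside a neighbourhood of $q$ contribute $O(e^{-ct})$ to $\mathbb EF(U)$. Therefore
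$$f(p(U))F(U)\to f(r)\,r_1^{b_1-1}\quad\text{in mean.}$$

Since $\int f\,d\beta(b)\to f(q)$, Eq. (13) with $h=f$ gives item 2. It also follows that the total variation distance between $\pi^+$ and the law of $p(U)$ tends to 0. Finally, $U_1$ has the beta law with parameters $(2,B)$, so $\mathbb P(U_1<3t^{-2})\to0$. This gives item 3. □

**Lemma 11**
*Along the sequence (12), let $\rho\to1$ with $t\asymp L$. If $y_k(t)-Z(N)\to\xi\in[-\infty,+\infty]$, then $t\,\mu(\pi)\to\xi$.*

**Proof.** Fix a real $\zeta\ne\xi$. By Lemma 10, $G\to0$ and
$$HG\to\Lambda=e^{\xi-\zeta}\,d/\ell(1)\in[0,\infty].$$
We have $\mu(\pi)>\delta$ if and only if $W(\tau)>0$ for some $\tau\ge1$, where
$$W(\tau)=\mathbb E^\pi[(D-\delta)A_\tau]=G\,\mathbb E^{\pi^+}[A_\tau]-\mathbb E^\pi[(D-\delta)^-A_\tau].$$
All stopping times in this proof refer to fresh observations.

For $K\ge1$, let $\omega_K$ be the first date $j\ge K$ at which $x_1$ has occurred fewer than $r_1j/2$ times. Put $\varepsilon_K=\sum_{j\ge K}e^{-r_1^2j/8}$. Hoeffding's inequality gives
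$$\mathbb P^p(\omega_K<\infty)\le\varepsilon_K\ \text{ if }p_1\ge\tfrac34r_1,\qquad\mathbb E^p[\omega_K-K]\le\varepsilon_K\ \text{ if }p_1\le\tfrac14r_1.\tag{14}$$

*Case $\zeta>\xi$, that is, $\Lambda\ell(1)<d$.* Given $\tau\ge1$, apply Lemma 9 to the stopping time equal to $\tau$ if $\tau\le K$, and to $\omega_K$ otherwise. Under $\mathbb P^q$ it equals $\tau\wedge K$, so
$$\mathbb P^r(\tau>K)\le\ell(1)\,\mathbb E^q[\tau\wedge K]+\varepsilon_K .$$
On the other hand,
$$W(\tau)\le KG+HG\,\mathbb P^{\pi^+}(\tau>K)-\mathbb E^\pi[(D-\delta)^-A_{\tau\wedge K}].$$
The right side depends only on the decisions up to date $K$, for which there are finitely many possibilities. By Lemma 10, it converges uniformly in $\tau$ to
$$\Lambda\,\mathbb P^r(\tau>K)-d\,\mathbb E^q[\tau\wedge K]\le\Lambda\ell(1)-d+\Lambda\varepsilon_K .$$
This is negative for $K$ large. Hence $t\mu(\pi)\le\zeta$ eventually.

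*Case $\zeta<\xi$, that is, $\Lambda\ell(1)>d$.* Let $M=t^6$, and define $\tau$ as follows.

- If $\sigma\le K$, stop at $\sigma$.
- Otherwise, if $\omega_K\le M$, stop at $\omega_K$.
- Otherwise, stop at $M$ if the average of the first $M$ utilities is below $\delta+t^{-2}$, and never stop if it is not.

When $D\le\delta$ or $D\ge\delta+2t^{-2}$, the last test errs with probability at most $e^{-ct^2}$. By item 3 of Lemma 10, Eq. (14) and Lemma 9,
$$\liminf\mathbb P^{\pi^+}(\tau=\infty)\ge\mathbb P^r(\sigma>K)-\varepsilon_K\ge\ell(1)\,\mathbb E^q\sigma-\varepsilon_K .$$
The first term of $W(\tau)$ is at least $HG\,\mathbb P^{\pi^+}(\tau=\infty)$.

For the second term, we use
$$A_\tau\le\sigma\wedge K+(\omega_K\wedge M-K)+H\mathbf 1_{\{\tau=\infty\}}.$$
When $D(p)<\delta$, the last summand has expectation at most $He^{-ct^2}$, which tends to 0 since $t\asymp L$. The middle summand has expectation at most $\varepsilon_K$ when $p_1\le r_1/4$. It is at most $M$ on the remaining set, whose $\pi$-mass is $O(e^{-ct})$. Thus
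$$\limsup\mathbb E^\pi[(D-\delta)^-A_\tau]\le d\,(\mathbb E^q\sigma+\varepsilon_K).$$
Since $\Lambda\ell(1)>d$, a large $K$ makes $W(\tau)$ eventually positive. Hence $t\mu(\pi)>\zeta$ eventually. □

### A.4 Reduction to a ruin problem

We call an event *negligible* if its $\mathbb P^{\overline p}$-probability is $o(e^{-\kappa y_\rho})$. Recall that $e^{-\kappa y_\rho}\asymp H^{-\kappa}L^{\kappa(2-a_1)}$.

**Proposition 12**
*For every $\varepsilon>0$, as $\rho\to1$:*

*(a) $\mathbb P^{\overline p}(T<\infty)\le\Psi(y_\rho-\varepsilon)+o(e^{-\kappa y_\rho})$.*

*(b) $\mathbb P^{\overline p}\big(\inf_t\mu(\pi_t)<-\varepsilon m/(2L)\big)\ge\Psi(y_\rho+\varepsilon)-o(e^{-\kappa y_\rho})$.*

*(c) There is $\eta_\rho\to0$ such that, outside a negligible event, $T<\infty$ implies $N_T^1=0$, $|N_T/T-q|\le\eta_\rho$ and $|Z_T-y_\rho|\le\log L$.*

**Proof.**

*Step 1: late departures.* By (2) and (4), the event $\{C_1L<T<\infty\}$ is negligible for a large constant $C_1$. There remain at most $(C_1L+1)^n$ states, and Lemma 8 applies to the stopping states among them.

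*Step 2: the frequencies are close to $q$.* We use the duality of Honda and Takemura [10]. For a law $z$, let $\alpha\in[0,1]$ maximize $\sum_iz_i\log(1-\alpha+\alpha w_i)$, and let $\mathcal K(z)$ be the maximum. The first order conditions provide a law $v$ with $D(v)\ge0$ and $\mathrm{KL}(z,v)=\mathcal K(z)$:

- If $\alpha<1$, take $v_i=z_i/(1-\alpha+\alpha w_i)$.
- If $\alpha=1$, then $z_1=0$ and $\sum_{i\ge2}z_i/w_i\le1$. Take $v_i=z_i/w_i$ for $i\ge2$, and put the remaining mass on $x_1$.

By Lemma 8, a stopping state with $t\le C_1L$ satisfies $t\mathcal K(z)\ge L-C\log L\ge L/2$. Since $\mathcal K(z)\le\alpha w_n$, this gives
$$t\ge\frac{L}{2w_n},\qquad\alpha\ge\frac1{2C_1w_n}.\tag{15}$$

Let $\psi(\alpha)=\sum_i\overline p_i(1-\alpha+\alpha w_i)^\kappa$, and let $q^\alpha$ be the law proportional to the terms of this sum. The function $\psi$ is strictly convex, with $\psi(0)=\psi(1)=1$, and $q^1=q$. We have
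$$I(z):=\mathrm{KL}(z,\overline p)-\kappa\mathcal K(z)=\mathrm{KL}(z,q^\alpha)-\log\psi(\alpha),$$
a sum of two nonnegative terms. (Since $I(q)=0$, this also identifies $\kappa$ with the variational exponent of [6, 15].)

Under (15), $I(z)\to0$ forces $\alpha\to1$, and then $z\to q$ by Pinsker's inequality. So $I\ge c$ at the stopping states considered whose frequencies lie outside a fixed neighbourhood of $q$. By (10) and (15), each of them has probability at most $L^CH^{-\kappa}e^{-cL}$. Together they are negligible.

We may therefore choose $\eta_\rho\to0$ so that, outside a negligible event, $T<\infty$ implies that $N_T$ is *typical*, in the sense that
$$L/(2w_n)\le t\le C_1L,\qquad|z-q|\le\eta_\rho .$$

*Step 3: many occurrences of $x_1$.* Consider a typical stopping state with $N^1=k\ge1$. Take $v_i=z_i/w_i$ for $i\ge2$, and $v_1=1-\sum_{i\ge2}v_i$. Then $v_1\to r_1$ uniformly, and $D(v)=z_1\ge0$. A direct computation gives
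$$t\big(\mathrm{KL}(z,\overline p)-\kappa\,\mathrm{KL}(z,v)\big)=\sum_{i\ge2}N^i\log\frac{z_i}{q_i}+(\kappa-1)\,k\log\frac tk+k\log\frac{v_1^\kappa}{\overline p_1}.$$
By the log-sum inequality, the first sum is at least $t(1-z_1)\log(1-z_1)\ge-k$. As $k/t\le\eta_\rho\to0$, the whole expression is eventually at least $\frac12(\kappa-1)k\log(t/k)$. This bound increases with $k$ for $k\le t/e$.

By (10) and Lemma 8, each typical stopping state with $k\ge k_0$ thus has probability at most
$$L^CH^{-\kappa}(k_0/t)^{(\kappa-1)k_0/2},$$
where $C$ does not depend on $k_0$. For a large fixed $k_0$, these states are together negligible.

*Step 4: few occurrences of $x_1$.* For $\rho$ close to 1, every typical stopping state with $N^1=k<k_0$ satisfies
$$Z(N)>y_k(t)-\varepsilon/2.\tag{16}$$
Otherwise, Lemma 11 would give a positive index along a subsequence.

Let $1\le k<k_0$. Then (16) implies $Z(N)\ge y_\rho+k\log L-C$. For a set $\mathcal J$ of $k$ dates in $[1,C_1L]$, the process
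$$\prod_{j\le t,\ j\notin\mathcal J}w(X_j)^\kappa$$
is a nonnegative $\mathbb P^{\overline p}$-martingale of mean 1, by (5). It equals $e^{\kappa Z_t}$ when $\mathcal J$ is the set of dates up to $t$ at which $x_1$ occurred. By the maximal inequality and a union over $\mathcal J$, the probability of stopping at a typical state with $N^1=k$ is at most
$$C\,(C_1L)^k\,L^{-\kappa k}\,e^{-\kappa y_\rho}.$$
This is negligible because $\kappa>1$.

*Step 5: no occurrence of $x_1$.* Consider a typical stopping state with $N^1=0$. If $Z(N)\le y_\rho$, then (16) gives $Z(N)\sim L$. Since $Z(N)/t\to m$, we get $t\sim L/m$ and $y_0(t)-y_\rho\to0$, uniformly over such states. So in all cases $Z(N)>y_\rho-\varepsilon$ for $\rho$ close to 1.

Reaching such a state implies $\sigma_{y_\rho-\varepsilon}<\infty$, which proves (a). By (7), the event $\{\sigma_{y_\rho+\log L}<\infty\}$ is negligible, which proves (c).

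*Step 6: the lower bound.* Let $\nu=\sigma_{y_\rho+\varepsilon}$. Under $\mathbb P^q$, the law of large numbers gives $\nu/L\to1/m$ and $N_\nu/\nu\to q$ almost surely. Hence $\limsup\,(y_0(\nu)-Z_\nu)\le-\varepsilon$. Lemma 11, applied along subsequences, gives $\limsup\nu\mu(\pi_\nu)\le-\varepsilon$ almost surely.

The event $\mathcal E=\{\nu<\infty,\ \mu(\pi_\nu)\ge-\varepsilon m/(2L)\}$ therefore satisfies $\mathbb P^q(\mathcal E)\to0$. By (6),
$$\mathbb P^{\overline p}(\mathcal E)\le e^{-\kappa y_\rho}\,\mathbb P^q(\mathcal E),$$
so $\mathcal E$ is negligible. Since $\mathbb P^{\overline p}(\nu<\infty)=\Psi(y_\rho+\varepsilon)$, this proves (b). □
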